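# A Square-Root Law for Liquidity: Information Aggregation in Market Scoring Rules with Private Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study market scoring rules (MSRs) in which $n\ge2$ Bayesian agents with a common prior and no budget limits trade repeatedly. Each agent's utility function is private, with absolute risk aversion between $0$ and $\alpha$. Suppose the agents' types are independent given the outcome. We prove that, under myopic play and in every Nash equilibrium, the mean squared deviation of the price from the pooled posterior is asymptotically at most $\alpha^2E[R^2]/(64(n-1))$, where $R$ is the market maker's exposure. This holds for every continuous strictly proper rule on finitely many outcomes, and the constant is best possible for each $n$. For the binary logarithmic, quadratic and spherical rules opened at even odds, the worst-case long-run deviation vanishes as $n$ grows if and only if the liquidity parameter is $o(\sqrt n)$. Far above this scale, prices can reveal nothing although the agents together almost know the outcome. We also treat binary markets, opened at even odds, on threshold functions of arbitrarily correlated signals. There we give a bound that does not depend on $n$ and is the exact worst case for integer margins.

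**Key words:** prediction markets, market scoring rules, information aggregation, private risk aversion, strategic traders, market liquidity

## 1. Introduction

An organization runs a prediction market to learn what its members would believe if they pooled their information. To attract trade it subsidizes a market maker, and it must decide how much liquidity to supply. Karimi and Dimitrov (2018) tie this decision to risk bias. Their agents have unknown but bounded risk preferences, and more liquidity widens the gap between an agent's report and her belief. They therefore propose supplying the most liquidity that keeps this *deviation* tolerable.

Their analysis concerns one report by one myopic agent. The worry that motivates it is that the whole market may settle at the wrong price, and a bound on one report does not answer this. Agents trade many times, learn from each other, and may bluff. They are also ignorant of each other's risk preferences. A small purchase may come from a bold agent with weak evidence or from a cautious agent with strong evidence. Such ambiguity could persist forever, and it could add up across agents. The aggregation theorems of Ostrovsky (2012) and Iyer et al. (2014) do not cover it, because utility functions are not private in their models.

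This paper determines how large the resulting error can be. Let $\alpha$ bound the agents' absolute risk aversion and let $b$ be the liquidity parameter. Our upper bounds are long-run bounds for Bayesian agents with a common prior. They hold under myopic play and in every Nash equilibrium, and they do not assume that prices or portfolios converge. The contributions are as follows.

1. For any information structure, the root mean square distance between the price and the posterior given the *public history* is at most $\alpha/(4n)$ per unit of the market maker's exposure.
2. If types are independent given the outcome, the corresponding distance to the posterior given *all private information* is at most $\alpha/(8\sqrt{n-1})$. Both constants are sharp for every $n\ge2$.
3. For such types and the three standard binary MSRs opened at even odds, the worst-case deviation has order $\min\{1,\alpha b/\sqrt n\}$ when $n$ is large and $\alpha b\ge1$. For the logarithmic rule with myopic agents and $2\le\alpha b\le\sqrt n$, this order is reached even when risk preferences are independent of signals.
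4. For binary threshold events with correlated signals, in markets opened at even odds, we find the exact worst-case deviation for every integer margin. For example, the quadratic MSR is guaranteed to learn the result of a majority vote, for every number of voters and every prior, if and only if $\alpha b\le2$.

Worst cases are taken over priors, utility functions, trading orders and plays.

## 2. Related Work and Background

Section 2.1 fixes notation for MSRs. Sections 2.2 and 2.3 review work on risk aversion and on aggregation. Section 2.4 gives the model.

### 2.1. Scoring Rules and Market Scoring Rules

Let $\Omega$ be a finite outcome space and $\Delta$ its probability simplex. A scoring rule is a continuous map $S:\Delta\to[-\infty,\infty)^\Omega$ such that $S(r,a)$ is finite whenever $r(a)>0$. We assume it is strictly proper:
$$D(q,r)\triangleq q\cdot S(q)-q\cdot S(r)>0\qquad(q\ne r),$$
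with $0\cdot\infty=0$. A report $r$ is *feasible* if $S(r)$ is finite.

An MSR (Hanson 2003) opens at an interior price $r_0$ and pays $S(r',\omega)-S(r,\omega)$ to an agent who moves the price from $r$ to $r'$. At price $r$ the market maker owes $W(r)=S(r)-S(r_0)$ in total. By continuity, $W\le B$ for some finite $B$. The market maker's *exposure* is
$$R(r)=\max_aW(r,a)-\min_aW(r,a).$$
In the equivalent cost-function market (Chen and Pennock 2007, Abernethy et al. 2013), this is the spread of the vector of outstanding shares.

For $\Omega=\{0,1\}$ we identify $r$ with $r(1)$ and write $X(r)=W(r,1)-W(r,0)$, so that $R=|X|$. For smooth rules, $X(r)$ is the integral of market depth from $r_0$ to $r$. The logarithmic (LMSR), quadratic and spherical rules with liquidity $b$ are
$$b\ln r(a),\qquad b\big(2r(a)-\|r\|_2^2\big),\qquad b\,r(a)/\|r\|_2 .$$

### 2.2. Risk Aversion in Market Scoring Rules

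Deterministic scoring rules cannot elicit exact beliefs when risk preferences are unknown (Lambert 2011, Schlag and van der Weele 2013; see also Liu and Saona 2026). Lottery payments restore truthfulness (Allen 1987), and Dimitrov et al. (2015) study what arbitrary risk aversion costs a sequential mechanism. We keep the ordinary deterministic MSR.

Abernethy et al. (2014), Sethi and Vaughan (2016) and Dudík et al. (2017) describe the prices reached by risk-averse traders whose beliefs are given. With exponential utilities, Dudík et al. show that market-maker bias stays constant, to first order, when $b$ grows linearly in the number of traders. Theorem 1(i) is a Bayesian counterpart of that scaling. Theorem 2 shows that linear growth is unsafe when beliefs must be inferred from the trades of agents with private utilities.

### 2.3. Information Aggregation

Feigenbaum et al. (2005) identify weighted threshold functions as those that a simple market computes from every prior. Ostrovsky (2012) proves that risk-neutral strategic traders aggregate separable securities in every equilibrium. The closest work to ours is Iyer et al. (2014), who prove aggregation for risk-averse strategic traders in smooth markets, provided portfolios converge. Like the last two papers, we start from the observation that bounded total profit forces unexploited trading gains to vanish.

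It is known that private preferences can confound social learning (Smith and Sørensen 2000). Breugem (2026) studies a different source of partial revelation, nonlinear market clearing in a competitive economy. Our contribution is a sharp bound on confounding in terms of a quantity that the organizer controls.

The proof borrows three further ideas. The first is the no-trade argument of Milgrom and Stokey (1982), in a form related to efficient risk sharing (Wilson 1968). The second is that public communication preserves conditional independence, so that approximate agreement implies approximate aggregation (Kong and Schoenebeck 2023; see also Frongillo et al. 2023). The third is the way bounded likelihood ratios compose in differential privacy (Dwork et al. 2010, Durfee and Rogers 2019).

### 2.4. Model Set-up

There are $n\ge2$ agents. Agent $i$ privately observes a type $\theta_i$ in a standard Borel space. The agents share a prior on the outcome $\omega$ and on $\theta=(\theta_1,\dots,\theta_n)$. A type specifies a signal, any private random seed, and (measurably) a utility function $u_i$ with
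$$u_i(0)=0,\qquad u_i'(w)=\exp\Big(-\int_0^wA_i\Big),\qquad 0\le A_i(\cdot)\le\alpha. \tag{1}$$
Here $\alpha>0$ and $A_i$ is the Arrow–Pratt function. It may vary with wealth and may be correlated with the agent's signal. Types are *conditionally independent* if they are independent given $\omega$.

Agents trade in a fixed public order $i_1,i_2,\dots$. We assume that, for some $K$, each agent appears in every $K$ consecutive dates. At date $t$, agent $i_t$ chooses a feasible report $r_t$ as a measurable function of her type and the past reports. Repeating $r_{t-1}$ means not trading. There are no budget limits. Agent $i$'s account and expected utility are
$$w_{i,t}=\sum_{s\le t:\ i_s=i}\big(S(r_s)-S(r_{s-1})\big)\in\mathbb R^\Omega,\qquad U_{i,t}=E\,u_i(w_{i,t}(\omega)).$$
An expectation with infinite negative part is read as $-\infty$. Note that $\sum_iw_{i,t}=W(r_t)$.

**Definition 1 (Rational Play)** *A strategy profile is rational if it is one of the following.*

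*(a) Myopic: each report maximizes the mover's conditional expected utility of her account after the trade.*

*(b) A Nash equilibrium for the payoffs $E\,u_i(w_{i,\tau}(\omega))$, where the market closes at an independent time $\tau$ with $P(\tau=t)=(1-\beta)\beta^t$ for some $\beta\in(0,1)$.*

*(c) A Nash equilibrium for the payoffs $\liminf_tU_{i,t}$.*

In case (b), $r_t$ denotes the price at date $t$ if the market is still open.

## 3. Long-Run Deviation

Two forecasts are natural benchmarks. The *public posterior* $\mu_t=P(\omega\in\cdot\mid r_1,\dots,r_t)$ uses what trading has revealed. The *pooled posterior* $p^*=P(\omega\in\cdot\mid\theta)$ uses everything the agents know.

**Definition 2 (Deviation)** *The deviation of a price $r$ from a belief $p$ is $d(p,r)=\max_{F\subseteq\Omega}|p(F)-r(F)|$.*

For a binary event this is $|p-r|$, the measure of Karimi and Dimitrov (2018).

The reason for Theorem 1 is easiest to see in a binary market at rest. If agent $i$ holds $x_i\ge0$ shares, her log-odds exceed those of the price by between $0$ and $\alpha x_i$. Her position is public, so $\alpha x_i$ bounds what she can still be hiding. By a no-trade argument, either nothing is hidden or all agents are on the same side. In the second case their positions add up to the market maker's exposure $R$, so the agents share one allowance, $\alpha R$, for hiding information.

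Now let $\lambda$ be the gap in log-odds between the public posterior and the price. Agent $i$'s hidden log-likelihood ratio lies in $[-\lambda,\alpha x_i-\lambda]$, so its variance is at most about $\lambda(\alpha x_i-\lambda)$. Adding these variances to the squared bias $\lambda^2$ gives $\lambda\alpha R-(n-1)\lambda^2$. This is at most $\alpha^2R^2/(4(n-1))$.

**Theorem 1** *Consider any MSR and any rational play, and let $R_t=R(r_t)$. As $t\to\infty$:*

*(i) For every prior,*
$$E\,d(\mu_t,r_t)^2\le\frac{\alpha^2E[R_t^2]}{16n^2}+o(1). \tag{2}$$

*(ii) If types are conditionally independent,*
$$E\,d(p^*,r_t)^2\le\frac{\alpha^2E[R_t^2]}{64(n-1)}+o(1). \tag{3}$$

*(iii) For each $n\ge2$ and each kind of rational play, neither $16$ nor $64$ can be replaced by a larger number, even for the binary LMSR.*

The constants do not depend on the number of outcomes, the trading order or the agents' patience. For bounded rules, $R_t$ is bounded in advance. The exposure of the LMSR is unbounded, but it is large only when some outcome is unlikely. Corollary 1 uses this to give bounds in terms of the market maker alone.

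**Corollary 1** *Suppose types are conditionally independent and play is rational.*

*(i) For a binary MSR with $r_0=\frac12$, let $\Gamma=\sup_{0<r<1}\sqrt{r(1-r)}\,|X(r)|$. Then*
$$\limsup_tE(p^*-r_t)^2\le\frac{\alpha^2\Gamma^2}{16(n-1)}.$$

*(ii) For the LMSR on any finite $\Omega$, opened at the uniform distribution,*
$$\limsup_tE\,d(p^*,r_t)^2\le\frac{\alpha^2b^2(1+\ln|\Omega|)^2}{2n}.$$

For the binary LMSR, $\Gamma=b\max_y(y/\cosh y)<2b/3$. For the quadratic rule $\Gamma=b/2$, and for the spherical rule $\Gamma=(1-1/\sqrt2)\,b$.

## 4. Deviation and Liquidity

We now turn to binary events and ask how much liquidity is safe. Section 4.1 treats conditionally independent types, Section 4.2 treats correlated signals, and Section 4.3 draws the consequences for market design.

### 4.1. Conditionally Independent Types

Corollary 1 shows that liquidity may grow almost as fast as $\sqrt n$. Theorem 2 shows that no binary rule can be scaled faster. In the proof, an uninformed agent buys from the market maker and passes the shares to the others in small lots. Agents with better news are more risk averse, by just enough that every type buys the same lot. Each agent then hides a signal of strength about $\alpha b/n$, and $n$ such signals have combined strength about $\alpha b/\sqrt n$.

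**Theorem 2** *(i) Fix $\alpha$, a binary rule $S$, and prices $r_0<r^+<1$. There are $c>0$ and $n_0$ such that the following holds for the rule $bS$ whenever $n\ge n_0$ and $\alpha b\ge1$. For some trading order and some prior with conditionally independent types, each kind of rational play can produce a deterministic price path that converges to $r^+$, with*
$$\lim_tE(p^*-r_t)^2\ge c\min\{1,\alpha^2b^2/n\}.$$
*If $n\to\infty$ and $b/\sqrt n\to\infty$, these priors satisfy $E(p^*-\omega)^2\to0$.*

*(ii) Consider the binary LMSR with $r_0=\frac12$ and $2\le\alpha b\le\sqrt n$. There are a trading order and a prior with conditionally independent types, in which utility functions are independent of the signals and the outcome, such that myopic play has*
$$\liminf_tE(p^*-r_t)^2\ge c'\alpha^2b^2/n$$
*for an absolute constant $c'>0$.*

For the three standard rules opened at $\frac12$, and for fixed $\alpha$, the worst-case long-run deviation therefore tends to zero exactly when $b=o(\sqrt n)$.

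The range $\sqrt n\ll b\ll n$ deserves attention. For the two bounded rules, (2) says that the price is then almost perfectly calibrated. Yet it may contain none of the agents' information, even when that information nearly determines the outcome. A calibration test would not detect this failure.

### 4.2. Correlated Signals

Without conditional independence, even risk-neutral agents may fail to aggregate their information. We therefore consider events that the types determine through a threshold.

**Definition 3** *A binary outcome is separable with margin $\gamma>0$ if there are measurable functions $f_i$ with values in $[0,1]$ and a constant $c$ such that, almost surely, $\sum_if_i(\theta_i)\ge c+\gamma$ when $\omega=1$ and $\sum_if_i(\theta_i)\le c$ when $\omega=0$.*

This is a quantitative form of the conditions of Feigenbaum et al. (2005) and Ostrovsky (2012). A majority vote among any odd number of the agents has margin $1$.

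To keep such an outcome in doubt, the agents must jointly hide enough to span the margin. Theorem 3 shows that this takes an exposure of at least $4\gamma/\alpha$.

**Theorem 3** *Consider a binary MSR with $r_0=\frac12$ and an outcome that is separable with margin $\gamma$. Under any prior and any rational play,*
$$\limsup_tE(r_t-\omega)^2\le\sup\{r(1-r):\ 0<r<1,\ \alpha|X(r)|\ge4\gamma\}, \tag{4}$$
*where $\sup\emptyset=0$. If $\gamma$ is a positive integer, the right side equals the supremum of the left side over all $n$, trading orders, priors with margin $\gamma$, and rational plays of any one kind.*

The quadratic MSR thus converges to the truth in mean square whenever $\alpha b\le2\gamma$, and the spherical MSR does so whenever $\alpha b\le4\gamma$. Below these levels, private risk aversion has no long-run effect on the price. For integer $\gamma$, both levels are exact. For the LMSR, the right side of (4) is $1/\big(4\cosh^2(2\gamma/(\alpha b))\big)$.

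### 4.3. Choosing the Liquidity

Suppose types are conditionally independent, a binary market opens at $\frac12$, and the organizer accepts a long-run root mean square deviation of $\bar D$. By Corollary 1, it suffices to choose
$$b\le k\,\frac{\bar D\sqrt{n-1}}{\alpha},\qquad k=6\text{ (LMSR)},\quad 8\text{ (quadratic)},\quad 13\text{ (spherical)}. \tag{5}$$
This requires no knowledge of the prior or of which equilibrium is played. By Theorem 2, for small fixed $\bar D$ and large $n$, only the constant $k$ can be improved. For example, take the bound $\alpha=0.046204$ used by Karimi and Dimitrov (2018), with $n=26$ and $\bar D=0.05$. An LMSR with $b=32$ meets the target, at a worst-case subsidy of about \$22.

Risk-seeking agents cannot be included in such a guarantee. Let two uninformed myopic agents with utility $e^{\nu w}$, where $0<\nu b<1$, alternate in an LMSR opened at $\frac12$. Let the prior log-odds be $L\ne0$, and let $x_t$ be the mover's position after date $t$, with $x_0=0$. Her objective is strictly concave in her report, and its first-order condition is $\operatorname{logit}r_t=L+\nu x_t$. Since $x_t+x_{t-1}=b\operatorname{logit}r_t$, we get $(1-\nu b)x_t=bL-x_{t-1}$. The positions diverge with alternating signs, and the price swings ever closer to $0$ and $1$, however small $b$ is.

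## 5. Conclusion

Private risk aversion lets information stay hidden in a prediction market, and the market maker's exposure limits how much. With conditionally independent types, this gives a sharp error bound and a square-root law for the liquidity of the standard binary rules. For threshold events with correlated signals, the safe liquidity does not grow with the number of agents in the worst case.

Our bounds are asymptotic in time and give no rate of convergence. We do not prove that equilibria exist for every prior. The lower bounds use a particular trading order and piecewise constant Arrow–Pratt functions. Their Nash equilibria rest on a threat to stop trading, and we do not claim that they are sequentially rational. It remains open whether equilibrium refinements or random trading orders permit more liquidity.

## Appendix A: Proofs

Inequalities between vectors are coordinatewise. Lemma 1(i) is the familiar convexity of cost-function markets.

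**Lemma 1** *For each $\varepsilon>0$ there are $c_\varepsilon>0$ and $K_\varepsilon<\infty$ such that the following hold.*

*i) For feasible $r,r'$ and $\eta\in[0,1]$, there are a feasible $r''$ and $c\ge0$ with $S(r'')\ge(1-\eta)S(r)+\eta S(r')+c$. If $\eta=\frac12$ and $d(r,r')\ge\varepsilon$, we may take $c\ge c_\varepsilon$.*

*ii) If $r$ is feasible and $d(q,r)\ge\varepsilon$, there are a feasible $r'$ and a vector $z\le S(r')-S(r)$ with $\|z\|_\infty\le K_\varepsilon$ and $q\cdot z\ge c_\varepsilon$.*

*Proof.* i) The function $G(q)=q\cdot S(q)$ is the supremum of $q\cdot S(\tilde r)$ over interior $\tilde r$, so it is lower semicontinuous. Since $S$ is continuous and bounded above, $q\cdot S(r)$ is jointly upper semicontinuous. Hence $D$ is lower semicontinuous, and it is bounded away from zero on $\{d\ge\varepsilon/2\}$.

Let $r''$ minimize $(1-\eta)D(\cdot,r)+\eta D(\cdot,r')$ over $\Delta$, and let $c$ be the minimum. Then $c$ has the stated lower bounds. Put $v=(1-\eta)S(r)+\eta S(r')+c$. We have $G(q)\ge q\cdot v$ for all $q$, with equality at $r''$. For an outcome $a$ and $q=(1-s)r''+s\mathbf 1_a$ with $0<s<1$, properness gives
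$$(1-s)G(r'')+sS(q,a)\ge G(q)\ge(1-s)G(r'')+s\,v(a).$$
So $S(q,a)\ge v(a)$. Letting $s\to0$ gives $S(r'')\ge v$, and in particular $r''$ is feasible.

ii) Take any $(q,r)\in\Delta^2$ with $d(q,r)\ge\varepsilon$. By strict properness and continuity, there are an interior $r'$ near $q$ and a finite $C$ with $q\cdot\min\{S(r')-S(r),C\}>0$. With $r'$ and $C$ fixed, the truncated vector is a bounded continuous function of $r$. A finite subcover of the compact set $\{d\ge\varepsilon\}$ gives uniform constants. □

Let $p_{i,t}=P(\omega\in\cdot\mid\theta_i,r_1,\dots,r_t)$. For the mover $i=i_t$, define
$$V_t(r)=\sum_ap_{i,t-1}(a)\,u_i\big(w_{i,t-1}(a)+S(r,a)-S(r_{t-1},a)\big),\qquad V_t^*=\sup_{r\text{ feasible}}V_t(r).$$
The supremum is finite and may be taken over a countable dense set of reports. It is therefore measurable, and it can be approached by measurable choices.

**Lemma 2** *Under rational play, $E[V_t^*-V_t(r_{t-1})]\to0$ and $E[V_t^*-V_t(r_t)]\to0$. Moreover, $E[w_{i,t}(\omega)-u_i(w_{i,t}(\omega))]\le B+1$ for all $i$ and all large $t$.*

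*Proof.* We have $u_j(w)\le w$ and $\sum_jw_{j,t}\le B$. So if $U_{j,t}>-\infty$ for all $j$, then all realized accounts and utilities at date $t$ are integrable, and $\sum_jU_{j,t}\le B$. The next mover's account then has an integrable positive part, whatever she reports.

Put $g_{i,t}=E[V_t^*-V_t(r_{t-1})]$ if $i=i_t$, and $g_{i,t}=0$ otherwise. We claim that $g_{i,t}\to0$ and that $U_{i,t}$ has a finite nonnegative limit.

In case (a), induction gives $U_{i,t}=U_{i,t-1}+g_{i,t}$. The $U_{i,t}$ increase from $0$ and have sum at most $B$, which proves the claim.

In cases (b) and (c), equilibrium payoffs are nonnegative, since an agent can refuse to trade. Thus the integrability above holds for all $t$ in case (b), and for all large $t$ in case (c). Agent $i$ can follow her strategy before date $t$, make a nearly myopic report at $t$ if it is her turn, and never trade again. Whatever the others do, her expected utility at every date from $t$ on is then arbitrarily close to $U_{i,t-1}+g_{i,t}$.

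In case (c), this gives $U_{i,t-1}+g_{i,t}\le\liminf_sU_{i,s}<\infty$ for large $t$, which proves the claim.

In case (b), put $\bar U_{i,t}=(1-\beta)\sum_{s\ge t}\beta^{s-t}U_{i,s}$. The deviation gives $\bar U_{i,t}\ge U_{i,t-1}+g_{i,t}$, so
$$\bar U_{i,t}-\bar U_{i,t-1}=(1-\beta)(\bar U_{i,t}-U_{i,t-1})\ge(1-\beta)g_{i,t}\ge0 .$$
Since $\bar U_{i,0}\ge0$ and $\sum_i\bar U_{i,t}\le B$, each $\bar U_{i,t}$ converges. The display then proves the claim.

Finally, $E[V_t^*-V_t(r_t)]=g_{i,t}+U_{i,t-1}-U_{i,t}\to0$ for $i=i_t$. The nonnegative terms $E[w_{i,t}(\omega)-u_i(w_{i,t}(\omega))]$ have sum at most $B-\sum_iU_{i,t}$. □

Define agent $i$'s risk-adjusted belief by
$$q_{i,t}(a)=\frac{p_{i,t}(a)\,u_i'(w_{i,t}(a))}{M_{i,t}},\qquad M_{i,t}=\sum_ap_{i,t}(a)\,u_i'(w_{i,t}(a)).$$

**Lemma 3** *Under rational play, $d(q_{i_t,t-1},r_{t-1})\to0$ and $d(r_t,r_{t-1})\to0$ in probability.*

*Proof.* We first show that $1/M_{i,t}$ is bounded in probability. At the realized outcome, $M_{i,t}\ge p_{i,t}(\omega)u_i'(w_{i,t}(\omega))$, and $E[1/p_{i,t}(\omega)]\le|\Omega|$. If $u_i'(w)=e^{-y}<\frac12$, then by (1) we have $u_i'\le\frac12$ on a subinterval of $[0,w]$ of length $(y-\ln2)/\alpha$. Hence $w-u_i(w)\ge(y-\ln2)/(2\alpha)$. Lemma 2 and Markov's inequality now give the bound.

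Let $\varphi(y)=(1-e^{-\alpha y})/\alpha$. By (1), $u_i(w+y)-u_i(w)\ge u_i'(w)\varphi(y)$ for all real $w$ and $y$. Write $q$ and $M$ for the mover's values at date $t-1$.

Suppose $d(q,r_{t-1})\ge\varepsilon$, and take $z$ from Lemma 1(ii). By Lemma 1(i), the mover can add at least $\eta z$ to her account for any $\eta\in[0,1]$. For a small $\eta>0$ depending only on $\varepsilon$, $\alpha$ and $S$,
$$V_t^*-V_t(r_{t-1})\ge M\sum_aq(a)\varphi(\eta z(a))\ge M\eta c_\varepsilon/2 .$$
Suppose instead that $d(r_t,r_{t-1})\ge\varepsilon$. Lemma 1(i) with $\eta=\frac12$ and the concavity of $u_i$ give
$$V_t^*-\tfrac12V_t(r_{t-1})-\tfrac12V_t(r_t)\ge M\varphi(c_\varepsilon)/2 .$$
Both left sides are nonnegative and tend to zero in mean by Lemma 2. So both events have vanishing probability. □

Write $h=(r_1,r_2,\dots)$ for the whole history, and $P_h,E_h$ for the conditional law and expectation given $h$. By martingale convergence, almost surely
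$$\mu_t\to\mu\triangleq P_h(\omega\in\cdot),\qquad p_{i,t}\to p_i\triangleq P_h(\omega\in\cdot\mid\theta_i).$$
We have $E_hp_i=\mu$. Since $h$ is a function of $\theta$, we also have $p^*=P_h(\omega\in\cdot\mid\theta)$.

**Lemma 4** *Under rational play, every increasing sequence of dates has a subsequence along which the following holds for almost every $h$ and every limit point $r$ of the prices. The measures $\mu$ and $r$ have the same support. List it as $a_0,\dots,a_m$ so that $\sigma_k\triangleq\alpha(W(r,a_k)-W(r,a_{k-1}))\ge0$. There are numbers $s_{ik}\ge0$ with $\sum_is_{ik}=\sigma_k$ such that $\rho_i=p_i/r$ satisfies*
$$\rho_i(a_{k-1})\le\rho_i(a_k)\le e^{s_{ik}}\rho_i(a_{k-1})\qquad P_h\text{-a.s.} \tag{A1}$$

*Proof.* Given $i$ and $t$, let $t'+1$ be agent $i$'s first turn after $t$. Then $w_{i,t'}=w_{i,t}$ and $t\le t'<t+K$. By Lemma 3, $d(q_{i,t'},r_t)\to0$ in probability. Choose the subsequence so that this convergence is almost sure for all $i$. For almost every $h$, it then holds $P_h$-a.s., as does $p_{i,t'}\to p_i$.

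Fix such an $h$ and a limit point $r$. The accounts are determined by $h$. Pass to a further subsequence on which $r_t\to r$ and, for each agent and each pair of outcomes $a,a'$, the difference $x_{i,t}=w_{i,t}(a)-w_{i,t}(a')$ tends to some $x_i\in[-\infty,\infty]$. By (1),
$$p_{i,t'}(a)\,q_{i,t'}(a')\le e^{\alpha\max\{x_{i,t},0\}}\,p_{i,t'}(a')\,q_{i,t'}(a).$$
So whenever $x_i<\infty$,
$$p_i(a)\,r(a')\le e^{\alpha\max\{x_i,0\}}\,p_i(a')\,r(a)\qquad P_h\text{-a.s.} \tag{A2}$$

Suppose $r(a)=0<r(a')$. The sum $\sum_ix_{i,t}=W(r_t,a)-W(r_t,a')$ is bounded above, so some $x_i<\infty$. By (A2), $p_i(a)=0$ almost surely, and hence $\mu(a)=0$.

Now take $a=a_k$ and $a'=a_{k-1}$, so that $\sum_ix_{i,t}\to\sigma_k/\alpha\in[0,\infty)$. Apply (A2) to both orderings of the pair. It shows that $\rho_i(a)-\rho_i(a')$ is almost surely nonpositive if $x_i\le0$, and almost surely nonnegative if $x_i\ge0$.

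If all $x_i\ge0$, they are all finite, and $s_{ik}=\alpha x_i$ satisfies (A1). Otherwise some $x_i$ is negative and another is positive. The mean of $\rho_i(a)-\rho_i(a')$ is the same for all $i$, so it must be zero. Each of these differences has one sign, so each vanishes almost surely. Then $s_{ik}=\sigma_k/n$ satisfies (A1).

Taking expectations in (A1) shows that $\mu$ is positive on the whole support of $r$. □

We call such an $r$ a *limit price*, and we record two consequences.

First, let $\rho=\mu/r$ and $\lambda_k=\ln(\rho(a_k)/\rho(a_{k-1}))$. By (A1), $0\le\lambda_k\le s_{ik}$ for every $i$. With $\lambda=\sum_k\lambda_k$ and $\sigma=\sum_k\sigma_k$, this gives $n\lambda\le\sigma$. Let $P_{i,k}$ be the law of $\theta_i$ given $h$ and $\omega=a_k$. Its density with respect to the law of $\theta_i$ given $h$ is $\rho_i(a_k)/\rho(a_k)$. Hence
$$e^{-\lambda_k}P_{i,k-1}\le P_{i,k}\le e^{s_{ik}-\lambda_k}P_{i,k-1}. \tag{A3}$$

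Second, it suffices to prove bounds at limit prices. Let $p$ be $\mu$ or $p^*$, and put $F_h(r)=E_h\,d(p,r)^2$, which is bounded and continuous in $r$. Suppose there are constants $C_0,C_1\ge0$ such that $F_h(r)\le C_0+C_1\sigma^2$ at every limit price. Along any subsequence with $r_t\to r$, continuity of $S$ gives $\liminf\alpha R_t\ge\sigma$. So $(F_h(r_t)-C_0-C_1\alpha^2R_t^2)^+\to0$ almost surely along the subsequence of Lemma 4. Every sequence of dates has such a subsequence, so bounded convergence gives
$$E\,d(p,r_t)^2\le C_0+C_1\alpha^2E[R_t^2]+o(1). \tag{A4}$$

For probability measures $P$ and $Q$, identified with their densities, put $H(P,Q)^2=\int(\sqrt P-\sqrt Q)^2$. For a random variable $f\ge0$, put $\operatorname{Ent}(f)=E[f\ln f]-Ef\ln Ef$.

**Lemma 5** *i) If $e^{-y}Q\le P\le e^{z}Q$ with $y,z\ge0$, then $H(P,Q)^2\le yz/4$.*

*ii) If $f\ge0$ takes finitely many values, then $\operatorname{Ent}(f)\le\frac12(\max\sqrt f-\min\sqrt f)^2$.*

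*iii) If types are conditionally independent, they are independent given $(\omega,h)$.*

*Proof.* i) Integrating $(\sqrt P-e^{-y/2}\sqrt Q)(e^{z/2}\sqrt Q-\sqrt P)\ge0$ gives $\int\sqrt{PQ}\ge\cosh\frac{z-y}4/\cosh\frac{z+y}4$. Therefore
$$H^2=2-2\int\sqrt{PQ}\le\frac{4\sinh\frac y4\sinh\frac z4}{\cosh\frac{y+z}4}\le4\tanh\tfrac y4\tanh\tfrac z4\le\frac{yz}4 .$$

ii) Replace $f$ by a variable with the same mean that takes only the values $\min f$ and $\max f$. By convexity, this does not decrease the entropy. Now use the two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste 1996, Theorem A.2). It states that if $g$ equals $g_1$ with probability $\pi$ and $g_0$ otherwise, then
$$\operatorname{Ent}(g^2)\le\frac{\ell}{2\sinh\ell}(g_1-g_0)^2,\qquad\ell=\ln\frac{1-\pi}\pi,$$
where the coefficient is $\frac12$ at $\ell=0$. The coefficient never exceeds $\frac12$.

iii) Suppose the types are independent given $\omega$ and $r_1,\dots,r_{t-1}$. Under this conditioning, $r_t$ is a function of $\theta_{i_t}$ alone. Conditioning on it changes only that type's marginal law, so independence is preserved. Induction and martingale convergence complete the proof. □

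The next two lemmas serve the lower bounds, so $\Omega=\{0,1\}$. By strict properness, $S(r,1)$ is strictly increasing and $S(r,0)$ is strictly decreasing. For an account $w$, call $w(1)-w(0)$ the agent's *position* and, when the position is positive, call $[w(0),w(1)]$ her *interval*. Raising the price enlarges her interval at both ends, and lowering the price shrinks it. Put $\mathcal A(w)=\int_{w(0)}^{w(1)}A_i$.

Suppose a report $r$ leaves an agent with belief $p$ holding $w$, and
$$\operatorname{logit}p-\operatorname{logit}r=\mathcal A(w). \tag{A5}$$
Then $r$ is her unique myopic report. Indeed, (A5) says that her risk-adjusted belief equals $r$. By concavity, reporting $r'\neq r$ instead changes her expected utility by at most a positive multiple of $r\cdot(S(r')-S(r))<0$.

**Lemma 6** *Let $r_0<r^-<r^+<1$, and put*
$$x=X(r^+)-X(r^-),\qquad\delta=\operatorname{logit}r^+-\operatorname{logit}r^-,\qquad\xi=X(r^+)-(n-1)x.$$
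*Suppose $0<\lambda\le\alpha x$ and $\lambda+\delta\le\alpha\xi$. Let the prior log-odds be $\operatorname{logit}r^++\lambda$. Let agent 1 be uninformed, and let each agent $i\ge2$ have a signal whose log-likelihood ratio $z_i$ lies in $[-\lambda,\alpha x-\lambda]$. The signals may be correlated. Let the order $1,2,1,3,\dots,1,n$ repeat forever.*

*Then utilities satisfying (1) can be assigned, each as a function of its owner's signal, so that myopic play gives a deterministic price path converging to $r^+$. This is also the path of a Nash equilibrium in cases (b) and (c).*

*Proof.* Let $I$ be the interval obtained by moving the price from $r^-$ to $r^+$ with an empty account. Its length is $x$. Give agent $i\ge2$ the function $A_i=\frac{\lambda+z_i}x\mathbf 1_I$.

Let $J$ be the interval obtained by moving the price from $r_0$ to $r^-$ once and from $r^+$ to $r^-$ a further $n-2$ times. Its length is $\xi$. Give agent 1 the function $A_1=\frac{\lambda+\delta}\xi\mathbf 1_J$. All these functions take values in $[0,\alpha]$.

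We verify the path by induction. As long as reports are deterministic, beliefs do not change.

In the first cycle, agent 1 always reports $r^-$. Her interval then contains $J$, so both sides of (A5) equal $\lambda+\delta$. Each agent $i\ge2$ reports $r^+$, where both sides equal $\lambda+z_i$.

In later cycles, agent 1 faces the price $r^+$ with an interval inside $J$ and with $\lambda<\mathcal A\le\lambda+\delta$. The left side of (A5) is smaller than the right side at the report $r^+$, and larger at $r^-$. So she makes a report strictly between them. By (A5), she again has $\lambda<\mathcal A\le\lambda+\delta$, with a smaller interval. The next agent restores the price $r^+$, because enlarging her interval beyond $I$ leaves $\mathcal A=\lambda+z_i$. Agent 1's positions are positive and decreasing, so her trades tend to zero. Hence $r_t\to r^+$.

For the equilibrium, let everyone follow this path and stop trading forever after any departure from it. Suppose an agent first departs at date $t$. She learns nothing afterwards, and each of her later accounts could have been reached by a single report at $t$. So her conditional expected utility never exceeds $V_t^*$. On the path, it equals $V_t^*$ at date $t$ and never decreases. The departure is therefore unprofitable at every date. □

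**Lemma 7** *Let $v=\operatorname{Var}(\omega)$, and let $p$ be the posterior after $N\ge1$ conditionally independent signals with log-likelihood ratios $\pm\varepsilon$. Then $\operatorname{Var}(p)\ge v\kappa/(1+\kappa)$, where $\kappa=4vN\tanh^2(\varepsilon/2)$.*

*Proof.* Let $Z$ be the sum of the log-likelihood ratios. Its conditional means are $\pm N\varepsilon\tanh(\varepsilon/2)$. Hence $\operatorname{Cov}(p,Z)^2=\operatorname{Cov}(\omega,Z)^2=v\kappa N\varepsilon^2$ and $\operatorname{Var}(Z)\le N\varepsilon^2(1+\kappa)$. Apply the Cauchy–Schwarz inequality. □

**Proof of Theorem 1.** i) Fix a limit price $r$. The function $\ln\rho$ ranges over an interval of length $\lambda$, so its variance under any law is at most $\lambda^2/4$. Put $\psi(s)=\ln\sum_kr(a_k)\rho(a_k)^s$. Then $\psi''$ is such a variance, and
$$\mathrm{KL}(\mu\|r)=\psi'(1)=\int_0^1s\,\psi''(s)\,ds\le\lambda^2/8. \tag{A6}$$
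Pinsker's inequality, $d^2\le\mathrm{KL}/2$, gives $d(\mu,r)^2\le\lambda^2/16\le\sigma^2/(16n^2)$. Now (A4) and $\mu_t\to\mu$ give (2).

ii) Let $f_k$ be the density of $\theta$ given $h$ and $\omega=a_k$, with respect to the law of $\theta$ given $h$. By Lemma 5(iii), these conditional laws are products. The quantity $H^2$ is subadditive over products, because $\int\sqrt{PQ}$ is multiplicative. So (A3) and Lemma 5(i) give
$$H(f_k,f_{k-1})^2\le\frac14\sum_i\lambda_k(s_{ik}-\lambda_k)=\frac14\lambda_k(\sigma_k-n\lambda_k). \tag{A7}$$
By Bayes' rule, $E_h\mathrm{KL}(p^*\|\mu)$ is the integral over $\theta$ of the entropy of $k\mapsto f_k(\theta)$ under $\mu$. Apply Lemma 5(ii), then Minkowski's inequality, then (A7) and the Cauchy–Schwarz inequality:
$$E_h\mathrm{KL}(p^*\|\mu)\le\frac12\int\Big(\sum_k\big|\sqrt{f_k}-\sqrt{f_{k-1}}\big|\Big)^2\le\frac12\Big(\sum_kH(f_k,f_{k-1})\Big)^2\le\frac{\lambda(\sigma-n\lambda)}8 .$$
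Since $E_hp^*=\mu$, adding (A6) gives
$$E_h\mathrm{KL}(p^*\|r)=E_h\mathrm{KL}(p^*\|\mu)+\mathrm{KL}(\mu\|r)\le\frac{\lambda\sigma-(n-1)\lambda^2}8\le\frac{\sigma^2}{32(n-1)}.$$
Pinsker's inequality and (A4) give (3).

iii) Use the LMSR with $r_0=\frac12$, so that $X=b\operatorname{logit}r$. Fix $\pi\in(0,1]$ and $s>0$. Apply Lemma 6 with
$$x=s/\alpha,\qquad\lambda=\pi s,\qquad\delta=x/b,\qquad X(r^+)=(n-1)x+(\lambda+\delta)/\alpha .$$
Take conditionally independent signals with $z_i\in\{-\lambda,s-\lambda\}$, or no signals if $\pi=1$. Then $\operatorname{logit}p^*-\operatorname{logit}r^+=\lambda+\sum_{i\ge2}z_i$.

First let $b\to\infty$. Then $r^+\to\frac12$ and $\alpha R(r^+)\to\sigma\triangleq(n-1)s+\lambda$. Next let $s\to0$. Under either outcome, $P(z_i=s-\lambda)\to\pi$. So $z_i$ has mean $o(s)$ and variance $\lambda(s-\lambda)+o(s^2)$, and
$$E(p^*-r^+)^2\sim\frac{\lambda^2+(n-1)\lambda(s-\lambda)}{16}=\frac{\lambda\sigma-(n-1)\lambda^2}{16}.$$
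The choice $\pi=(n-1)/(2n-3)$ gives $\sigma=2(n-1)\lambda$ and the value $\sigma^2/(64(n-1))$. The choice $\pi=1$ gives $\mu_t=p^*$, $\sigma=n\lambda$ and the value $\sigma^2/(16n^2)$. □

**Proof of Corollary 1.** i) At a limit price $r\in\{0,1\}$, Lemma 4 gives $p^*=r$. Otherwise, assume by symmetry that $r\ge\frac12$. Then $\sigma=\alpha X(r)$ and $\operatorname{logit}\mu=\operatorname{logit}r+\lambda$. Put $v=r(1-r)$. We have $\mu(1-\mu)\le v$ and $(\mu-r)^2\le v^2\lambda^2\le v\lambda^2/4$.

By the Cauchy–Schwarz inequality, $\mu(1-\mu)(\sqrt{f_1}+\sqrt{f_0})^2\le\mu f_1+(1-\mu)f_0$. Together with (A7), this gives
$$\operatorname{Var}_h(p^*)=\mu^2(1-\mu)^2\int\frac{(f_1-f_0)^2}{\mu f_1+(1-\mu)f_0}\le\mu(1-\mu)H(f_1,f_0)^2\le\frac{v\lambda(\sigma-n\lambda)}4 .$$
Hence $E_h(p^*-r)^2\le v(\lambda\sigma-(n-1)\lambda^2)/4\le v\sigma^2/(16(n-1))$. Since $v\sigma^2\le\alpha^2\Gamma^2$, (A4) applies.

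ii) Work on the support of a limit price $r$. Let $\mathcal J(p)=(p-r)\cdot\ln(p/r)$, which is convex and at least $\mathrm{KL}(p\|r)$. Put $T=\sum_iE_h\mathcal J(p_i)$, so that $\mathcal J(\mu)\le T/n$.

Define $y_i(a_k)=\sum_{j\le k}s_{ij}$. Then $\sum_iy_i$ equals $\alpha b\ln r$ plus a constant. By (A1), both $\rho_i$ and $y_i-\ln\rho_i$ are nondecreasing in $k$, so their covariance under $r$ is nonnegative. That is, $\mathcal J(p_i)\le(p_i-r)\cdot y_i$. Taking expectations and summing,
$$T\le\alpha b\,(\mu-r)\cdot\ln r\le\alpha b\sum_a(r(a)-\mu(a))^+\ln\frac1{r(a)}\le\alpha b\sqrt{\mathcal J(\mu)}\,(1+\ln|\Omega|).$$
The last step uses the Cauchy–Schwarz inequality with two bounds. One is $((r-\mu)^+)^2/r\le(\mu-r)\ln(\mu/r)$. The other is $\sum_ar(a)\ln^2(e/r(a))\le\ln^2(e|\Omega|)$, which holds because $\ln^2$ is concave on $[e,\infty)$. It follows that $T\le\alpha^2b^2(1+\ln|\Omega|)^2/n$.

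Mutual information with $\omega$ is subadditive over variables that are independent given $\omega$ (for example, Kong and Schoenebeck 2023). By Lemma 5(iii), this gives $E_h\mathrm{KL}(p^*\|\mu)\le\sum_iE_h\mathrm{KL}(p_i\|\mu)$. Hence
$$E_h\mathrm{KL}(p^*\|r)\le\sum_iE_h\mathrm{KL}(p_i\|r)\le T.$$
Pinsker's inequality and (A4) complete the proof. □

**Proof of Theorem 2.** i) Let $X$ refer to the rule $bS$. Put
$$x=\frac{X(r^+)}{2n},\qquad\lambda=\min\{\alpha x/2,\ n^{-1/4}\}.$$
The price $r^-$ determined by $x$ does not depend on $b$, and it tends to $r^+$ as $n\to\infty$. So $\delta\to0$ uniformly in $b$. Also $\alpha\xi\ge\alpha X(r^+)/2$, which is bounded away from zero when $\alpha b\ge1$. Thus Lemma 6 applies for $n\ge n_0$, with conditionally independent signals $z_i=\pm\lambda$.

Apply Lemma 7 with $N=n-1$ and $\varepsilon=\lambda$. The variance $v$ is bounded away from zero, and $\kappa$ is at least a constant times $\min\{\alpha^2b^2/n,\sqrt n\}$. Both claims follow from
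$$E(p^*-r^+)^2\ge\operatorname{Var}(p^*)\ge\frac{v\kappa}{1+\kappa},\qquad E(p^*-\omega)^2=v-\operatorname{Var}(p^*)\le\frac v{1+\kappa}.$$

ii) Use the order of Lemma 6 and prior log-odds $1$. Put $\varepsilon=\alpha b/(400n)$, so that $\varepsilon\le1/(400\sqrt n)$, and put $\Lambda=15\varepsilon$. Define
$$I=[-2\varepsilon/\alpha,\ 2\varepsilon/\alpha],\qquad J=[-\Lambda/(2\alpha),\ \Lambda/(2\alpha)].$$
Agent 1 is uninformed and has $A_1=\alpha\mathbf 1_J$. Each agent $i\ge2$ has a conditionally independent signal with log-likelihood ratio $z_i=\pm\varepsilon$. She also has an independent fair coin $\chi_i\in\{0,1\}$, and $A_i=\frac\alpha2(1+\chi_i\mathbf 1_I)$.

Let $\zeta_i=z_i-2\varepsilon\chi_i\in\{\varepsilon,-\varepsilon,-3\varepsilon\}$, and call agent $i$ *hidden* if $\zeta_i=-\varepsilon$. Being hidden has probability $\frac12$ and is independent of $(\omega,z_i)$. If she is not hidden, $\zeta_i$ reveals her type.

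Let $L_k$ be $1$ plus the sum of $z_i$ over the agents $2\le i\le k$ who are not hidden. Given $\omega$, its increments are independent, with variance at most $\varepsilon^2$ and mean at most $\varepsilon^2$ in absolute value. By Kolmogorov's inequality, all $L_k$ lie in $[\frac12,\frac32]$ with probability at least $0.99$.

We describe play by induction on dates, for as long as the public log-odds $L$ stay in this range. The induction hypothesis is that agent 1 has always moved the log-odds price to $L-\Lambda$.

*First trade of agent $i\ge2$.* Consider a purchase of $x$ shares, where $x(1/b+\alpha/2)=\Lambda+\zeta_i$. Since $\alpha b\ge2$, we have $12\varepsilon/\alpha\le x\le32\varepsilon/\alpha$. During the purchase the log-odds price stays in $[L-\Lambda,L+\varepsilon]\subset[0.4,1.6]$, so the price stays in $[\frac12,\frac56]$. Her interval therefore contains $[-x/2,x/6]\supseteq I$. Thus $\mathcal A=\alpha x/2+2\varepsilon\chi_i$, and (A5) holds. Her trade reveals exactly $\zeta_i$, and the public log-odds become $L_i$.

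*Later trades of agent $i\ge2$.* She always faces the log-odds price $L_n-\Lambda$. Her own log-odds exceed it by $g_i$, where $g_i=\Lambda+z_i$ if she is hidden and $g_i=\Lambda$ otherwise. By (A5), her signed purchase $y$ solves $\mathcal A_{\rm new}=g_i-y/b$. Since $\mathcal A_{\rm new}$ is continuous and increasing in $y$, the solution exists, has the sign of $g_i-\mathcal A_{\rm old}$, and leaves $\mathcal A_{\rm new}$ between $\mathcal A_{\rm old}$ and $g_i$.

So all her later trades have the same direction, and $0<\mathcal A\le16\varepsilon$ throughout. As $A_i\ge\alpha/2$, her position stays in $(0,32\varepsilon/\alpha]$. Her total volume, and hence $\|w_{i,t}\|_\infty$, is at most $64\varepsilon/\alpha$. A hidden agent has $\mathcal A<g_i$ after her first trade, so she keeps buying, and her interval keeps containing $I$. Her two possible types then solve the same equation. Nothing further is revealed.

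*Trades of agent 1.* At the log-odds price $L-\Lambda\ge0.4$, we have $W(\cdot,1)\ge0.18b$ and $W(\cdot,0)\le-0.18b$. Her account at that price is $W-\sum_{i\ge2}w_{i,t}$, and
$$\sum_{i\ge2}\|w_{i,t}\|_\infty+\frac\Lambda{2\alpha}\le\frac{64n\varepsilon}\alpha=0.16b .$$
So her interval contains $J$, and both sides of (A5) equal $\Lambda$. This completes the induction.

With probability at least $0.49$, the public log-odds stay in range and at least $(n-1)/2$ agents are hidden. Apply Lemma 7 conditionally on such a history, at any date after the first cycle. Since $v\ge1/7$ and $n\varepsilon^2\le1$, the conditional variance of $p^*$ is at least an absolute constant times $n\varepsilon^2=\alpha^2b^2/(400^2n)$. The price is a function of the history, so the claim follows. □

**Proof of Theorem 3.** At a limit price $r\in\{0,1\}$, Lemma 4 gives $\omega=r$ almost surely under $P_h$. At an interior limit price, both outcomes have positive probability under $P_h$. Total variation distance is at most $H$. So Definition 3, (A3) and Lemma 5(i) give
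$$\gamma\le\sum_i\big(E_h[f_i\mid\omega=1]-E_h[f_i\mid\omega=0]\big)\le\sum_i\frac{\sqrt{\lambda(s_{i1}-\lambda)}}2\le\sum_i\frac{s_{i1}}4=\frac{\alpha|X(r)|}4 .$$
Since $r_0=\frac12$, the sign of $X(r)$ is that of $r-\frac12$. By (A1), $(\mu-r)(r-\frac12)\ge0$. Therefore
$$E_h(\omega-r)^2=r(1-r)+(\mu-r)(1-2r)\le r(1-r).$$
As $p^*=\omega$, (A4) gives (4).

For the converse, let $\gamma$ be a positive integer. Take any interior $r^+$ with $\alpha|X(r^+)|>4\gamma$, and label the outcomes so that $r^+>\frac12$. Let $n-1=2k+\gamma$. Given $\omega$, a uniformly random set of $k+\gamma\omega$ of the agents $2,\dots,n$ receive the bit $1$, and the rest of these agents receive $0$. Taking $f_i$ to be the bit, and $f_1=0$, shows that the margin is $\gamma$.

Each bit has log-likelihood ratio $\pm\lambda$, where $\lambda=\ln(1+\gamma/k)$. Put $x=2\lambda/\alpha$. As $k\to\infty$, we have $\lambda,\delta\to0$ and $\alpha\xi\to\alpha X(r^+)-4\gamma>0$. So Lemma 6 applies for large $k$, and the price converges to $r^+$. The prior also tends to $r^+$ as $k\to\infty$, so $\lim_tE(r_t-\omega)^2$ tends to $r^+(1-r^+)$. Because $X$ is continuous and strictly increasing, the supremum over such $r^+$ equals the right side of (4). □
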